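# Best Arm Identification at the Contamination Threshold: A $\log^3(1/\delta)$ Law under a Running Corruption Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence best arm identification when the rewards have a known bound on their $(1+\varepsilon)$-th central moment and an adversary may corrupt a known fraction $\eta$ of *every prefix* of each arm's reward stream. Here $\varepsilon\in(0,1]$ is fixed and $\eta>0$ is bounded away from $1/2$. Mean estimation under such a fraction of corruption has an unavoidable bias $b$, and existing sample complexity bounds are infinite for arms whose means differ by $2b$. We show that the true complexity is finite there. Suppose all gaps are at least $2b(1+\gamma)$. For a fixed number of arms, small $\delta$ and small $\gamma\ge0$, the minimax expected number of samples is of order

$$\frac{\log(1/\delta)}{\eta}\,\min\Big\{\frac1{\gamma^2},\ \log^2(1/\delta)\Big\}.$$

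At $\gamma=0$ the cost is therefore of order $\eta^{-1}\log^3(1/\delta)$. One algorithm attains the bound without knowing $\gamma$. The threshold $2b$ is sharp as $\delta\downarrow0$. At the threshold, any deterministic cap on the sample size must be $\Omega(1/(\eta\delta))$, and identification is impossible if the corruption budget holds only in expectation.

## 1. Introduction

Corruption limits the accuracy of mean estimation however many samples are drawn. Suppose the clean law has $(1+\varepsilon)$-th central moment at most $\upsilon$, and a fraction $\eta$ of the sample is replaced. Then there is an unavoidable bias $b\asymp\upsilon^{1/(1+\varepsilon)}\eta^{\varepsilon/(1+\varepsilon)}$, given explicitly in Eq. (3). In a bandit problem the adversary can push one arm down and another up, so the natural threshold for a gap is $2b$. We write the gap of arm $i$ as

$$\mu_*-\mu_i=2b(1+\gamma_i)$$

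and ask what identification costs as $\gamma_i\downarrow0$. The next two subsections describe what is known.

### 1.1. Above the Threshold, $\gamma>0$

Altschuler et al. (2019) introduced *effective gaps* $\Delta_i$, which are the gaps minus the biases of the two arms. For medians under random contamination, they proved upper and lower bounds of order $\sum_i\Delta_i^{-2}\log(1/\delta)$, up to logarithmic factors. Mukherjee et al. (2021) treated sub-Gaussian means.

The closest work is Bhatt et al. (2022), which covers heavy tails. For $K$ arms, their elimination algorithm based on Catoni's estimator uses

$$O\Big(\sum_{i\ne *}\Delta_i^{-\frac{1+\varepsilon}{\varepsilon}}\log\frac{K\log(1/\Delta_i)}{\delta}\Big)\tag{1}$$

samples, apart from an initial phase. All of these bounds diverge as an effective gap tends to zero.

### 1.2. At the Threshold, $\gamma=0$

At $\gamma=0$, two arms can be corrupted so that their limiting empirical distributions coincide. This suggests that the divergence is unavoidable.

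A sequential learner, however, also sees the order of the rewards. To keep the arms tied, the adversary must spend its budget at exactly the rate at which it accrues. Its needs fluctuate like a random walk, so it eventually falls short. We determine how quickly these shortfalls can be turned into reliable evidence.

### 1.3. Main Results

All results concern the model of Section 2. Constants depend on $\varepsilon$ and on an upper bound $\bar\eta<1/2$ for $\eta$.

1. We give an algorithm that is correct with probability $1-\delta$ whenever all $\gamma_i\ge0$. Its expected sample size is $O(K\eta^{-1}\log^3(K/\delta))$ on every such instance, and we give a sharper bound when the $\gamma_i$ are larger (Theorem 3.1).

2. For fixed $K$, small $\gamma\ge 0$ and small $\delta$, we prove a matching lower bound (Theorem 4.1). It holds even for learners that know $\gamma$ and adversaries that cannot see the future. In particular, the exponent 3 is optimal.

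3. We show that the threshold $2b$ cannot be lowered by a constant factor as $\delta\downarrow0$. We also show that random stopping and the running budget are both essential (Proposition 4.3).

We do not determine the optimal dependence on $K$.

### 1.4. Other Related Work

Budgets that hold at every time were used for regret minimization by Kapoor et al. (2019) and Niss and Tewari (2020). Wang and Ramdas (2023) construct confidence sequences under total variation contamination, which is the setting of Proposition 4.3(c).

Without contamination, Agrawal et al. (2020) give the optimal small-$\delta$ complexity for heavy-tailed arms, and Aronow et al. (2026) give the instance-wise complexity for Gaussian arms. Both are linear in $\log(1/\delta)$. To our knowledge, neither finite complexity at the contamination threshold nor the cubic rate has appeared before.

Several ingredients are classical: the influence function of Huber (1964), successive elimination (Even-Dar et al., 2006), the two-point example behind $b$, ballot estimates for random walks (Takács, 1967), and change of measure (Kaufmann et al., 2016). The new elements are the prefix audit of Section 3 and the time-varying adversary behind Theorem 4.1.

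## 2. Contamination Model

Fix $\varepsilon\in(0,1]$ and $0<\eta\le\bar\eta<1/2$, and put

$$p=1+\varepsilon,\qquad t=2\eta .$$

There are $K\ge2$ independent arms. Arm $i$ has i.i.d. clean rewards $X_{i,1},X_{i,2},\dots$ with mean $\mu_i$ and $\mathbb E|X_{i,1}-\mu_i|^p\le\upsilon$. Its $j$-th pull reveals $\tilde X_{i,j}$, where

$$\sum_{j\le m}\mathbf 1(\tilde X_{i,j}\ne X_{i,j})\le\eta m\qquad\text{for every arm $i$ and every } m\ge1.\tag{2}$$

Subject to Eq. (2), the adversary is unrestricted and may see all future clean rewards. The learner knows $\varepsilon$, $\upsilon$ and $\eta$.

Eq. (2) is the budget of Bhatt et al. (2022, Eq. (1)), imposed at every sample size. Their Appendix B allows a burn-in period before the budget applies. As in Niss and Tewari (2020), we do not.

Define

$$b=\upsilon^{1/p}\big(t^{1-p}(1-t)^p+1-t\big)^{-1/p}.\tag{3}$$

For $\varepsilon=1$ this is $\sqrt{2\eta\upsilon/(1-2\eta)}$. The law with mass $t$ at $b/t$ and the rest at $0$ has mean $b$ and $p$-th central moment $\upsilon$. Moving mass $\eta$ makes it symmetric, so it can be confused with its reflection.

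For $\gamma>-1$, let $\mathcal I(\gamma)$ be the set of instances whose best arm $*$ satisfies $\mu_*-\mu_i\ge2b(1+\gamma)$ for all $i\ne*$. An algorithm is *$\delta$-correct on $\mathcal I(\gamma)$* if, for every such instance and every adversary, it stops almost surely and returns $*$ with probability at least $1-\delta$. Its total number of pulls is $\tau$.

Throughout, $c$, $C$ and all named constants are positive and depend only on $\varepsilon$ and $\bar\eta$.

## 3. Elimination with Prefix Audits

Let $\psi(y)=\max\{-1,\min\{y,1\}\}$, and set

$$k=\frac{p\,\big(t^\varepsilon+(1-t)^\varepsilon\big)}{t^p-(1-t)^p+p(1-t)^\varepsilon},\qquad \alpha=\frac{kt}{b}.$$

Let $A_0,A_1,A_2\geq 1$ be large constants, chosen in Appendix A.1. Put $\Lambda=A_0\log(K/\delta)$ and $R=\lceil\Lambda/4\rceil$. Phase $r\in\{3,\dots,R\}$ uses

$$\rho_r=2^{-r},\qquad n_r=\Big\lceil\frac{A_1\Lambda}{\eta\rho_r^2}\Big\rceil,\qquad \lambda_r=1+\max\Big\{0,\log\frac1{\rho_r\Lambda}\Big\},$$

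and the boundary

$$B_r(m)=\min_{\lambda\in\{1,\lambda_r\}}\frac{\Lambda+A_2e^{\lambda}\rho_r\eta m}{\lambda}.\tag{4}$$

**M-estimator:** In phase $r$, let $\widehat\mu_i$ be any root $\theta$ of $\sum_{j\le n_r}\psi(\alpha(\tilde X_{i,j}-\theta))=0$.

**Audits:** Let $U(m)$ count the indices $j\le m$ with $\alpha(\tilde X_{i,j}-\widehat\mu_i)>1/2$. Arm $i$ passes the *upper audit* if

$$U(n_r)\ge(1-16\rho_r)\eta n_r\quad\text{and}\quad U(m)\le\eta m+B_r(m)\ \text{ for all }m\le n_r.\tag{5}$$

The *lower audit* is the same test for the indices with $\alpha(\tilde X_{i,j}-\widehat\mu_i)<-1/2$. An audit asks whether the outliers on one side could have been planted by an adversary spending its whole budget.

**Algorithm 1: Audited Elimination**

1. Set $S=\{1,\dots,K\}$.
2. For $r=3,\dots,R$, as long as $|S|>1$:
   - Bring each arm of $S$ up to $n_r$ pulls, and compute its estimate and its two audits.
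   - Remove every $i\in S$ for which some other $i'\in S$ satisfies one of the following:
     - (E1) $\alpha(\widehat\mu_{i'}-\widehat\mu_i)>2\rho_r\eta$;
     - (E2) $\alpha|\widehat\mu_{i'}-\widehat\mu_i|\le2\rho_r\eta$, and either $i$ fails the lower audit or $i'$ fails the upper audit.
3. Return any arm of $S$, or arm 1 if $S$ is empty.

**Theorem 3.1 (Sample Complexity).** *Let $\delta\in(0,1/2]$. Algorithm 1 is $\delta$-correct on $\mathcal I(0)$. For every instance in $\mathcal I(0)$ and every adversary obeying Eq. (2),*

$$\mathbb E\tau\le\frac{C\log(K/\delta)}{\eta}\sum_{i\ne*}\min\Big\{1+\frac1{\gamma_i^2},\ \log^2(K/\delta)\Big\}.$$

The mechanism is as follows. A suboptimal arm stays tied with the best arm only if both clean laws are nearly extremal. To survive the audits as well, each arm's count of clean outliers must stay below $2\eta m+B_r(m)$.

Once $\rho_r\Lambda\le1$, this has probability $O(\rho_r\Lambda/\lambda_r)$ for each arm. The arms are independent, so the next phase has expected cost $O(\Lambda^3/(\eta\lambda_r^2))$. These costs are summable because of the factor $\lambda_r^{-2}$, which is why Eq. (4) uses two lines.

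### 3.1. Comparison with Bhatt et al. (2022)

The effective gap in Eq. (1) is $\Delta_i=\mu_*-\mu_i-2H$, where $H$ bounds the asymptotic bias of their estimator. The example after Eq. (3) forces $H\ge b$. For $\upsilon=1$ and small $\gamma_i$, Eq. (1) therefore charges arm $i$ at least order

$$\eta^{-1}\gamma_i^{-(1+\varepsilon)/\varepsilon}\log(K/\delta).$$

Under Eq. (2), Theorem 3.1 lowers the exponent to 2 for every $\varepsilon<1$, removes the iterated logarithm, and caps the dependence on $\gamma_i$. It also covers gaps between $2b$ and $2H$, and corruption levels above their limit of 36%.

*Remark 1.* Our bound is designed for gaps comparable to $b$. When $\gamma_i\gg1$, Eq. (1) can be smaller.

## 4. Minimax Lower Bound

Write $L=\log(1/\delta)$.

**Theorem 4.1.** *There are constants $\gamma_0,\delta_0$ such that the following holds for $0\le\gamma\le\gamma_0$ and $\delta\le\delta_0$. For every algorithm that is $\delta$-correct on $\mathcal I(\gamma)$, some instance in $\mathcal I(\gamma)$ and some adversary obeying Eq. (2) force*

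$$\mathbb E\tau\ge\frac{cL}{\eta}\min\{\gamma^{-2},L^2\}.$$

*This remains true if adversaries may use only past and present rewards.*

The cube comes from a trade-off. Consider a rival explanation of the data in which the order of the arms is reversed, and outliers on the unexpected side occur naturally at rate of order $\kappa\eta$. Explaining the adversary's early shortfalls costs this rival $O(1/\kappa)$ in relative entropy. Its mismatch in long-run frequencies costs $O(\eta\kappa^2n)$ over $n$ pulls. The best choice of $\kappa$ leaves only $O((\eta n)^{1/3})$ evidence against it.

Combining Theorems 3.1 and 4.1 gives the minimax rate.

**Corollary 4.2.** *For $0\le\gamma\le\gamma_0$ and $\delta\le\delta_0$, the minimax expected sample size on $\mathcal I(\gamma)$ is of order $\eta^{-1}L\min\{\gamma^{-2},L^2\}$, with constants depending only on $K$, $\varepsilon$ and $\bar\eta$.*

### 4.1. Necessity of the Assumptions

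**Proposition 4.3.** *After decreasing $\gamma_0$ and $\delta_0$ if necessary, the following hold for $\delta\le\delta_0$.*

*(a) If $0<\gamma<1$ and some algorithm is $\delta$-correct on $\mathcal I(-\gamma)$, then $\gamma\le C\sqrt\delta$.*

*(b) If an algorithm is $\delta$-correct on $\mathcal I(0)$ and never uses more than $n$ pulls, then $n\ge c/(\eta\delta)$.*

*(c) Drop Eq. (2). Instead, let each reward be replaced with probability at most $\eta$, independently across pulls but possibly depending on its value. Then $\delta$-correctness on $\mathcal I(\gamma)$ is impossible for $\gamma=0$. For $0<\gamma\le\gamma_0$ it requires $\mathbb E\tau\ge cL/(\eta\gamma^2)$ in the worst case.*

Part (b) shows an exponential separation, in $L$, between fixed and random sample sizes. Part (c) shows that a running budget and an expected budget of the same rate are not interchangeable near the threshold.

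## 5. Conclusion

Under a running corruption budget, the cost of heavy-tailed best arm identification does not diverge at the contamination threshold. For a fixed number of arms it saturates at order $\eta^{-1}\log^3(1/\delta)$, and identification becomes impossible within a relative distance $O(\sqrt\delta)$ below the threshold. The optimal dependence on $K$, and the complexity inside that narrow window, remain open.

## A. Proofs of Main Results

By rescaling, assume $\upsilon=1$.

### A.1. Proof of Theorem 3.1

We need a moment inequality and a random walk estimate.

**Lemma A.1.** *We have $1<k\le C$. Let $X$ have mean $\mu$ and $\mathbb E|X-\mu|^p\le1$. Put $Y=\alpha(X-\mu+b)$ and $J=(-\infty,-\frac14]\cup[\frac14,\frac34]$. For a constant $c_1$:*

1. *$\mathbb E\psi(Y)\ge t+c_1\mathbb P(Y\in J)$.*
2. *$\mathbb E\psi(Y+w)\ge t+w(1-t)/3$ for $0\le w\le1$.*
3. *$\mathbb E|Y+w|^p\le C\eta$ for $0\le w\le\eta$.*

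*Proof.* Let $Z=Y/k$ and $f(z)=|z-t|^p$. By Eq. (3),

$$\mathbb EZ=t,\qquad \mathbb Ef(Z)\le(t/b)^p=(1-t)f(0)+tf(1).$$

Put $D(z)=f(z)-f(1)-f'(1)(z-1)$ and $G(y)=1-D(y/k)/D(0)$. The display gives $\mathbb ED(Z)\le(1-t)D(0)$, so $\mathbb EG(Y)\ge t$.

The function $G$ is strictly concave, with $G(0)=0$ and maximum $G(k)=1$. Since $k=-D'(0)/D(0)$, we have $G'(0)=1$. Hence $k>1$ and

$$G(y)\le\min\{y,1\}\le\psi(y).$$

Both $k$ and $G(\pm\frac14)$ are continuous in $t\in[0,2\bar\eta]$. In particular, $k\le C$.

For part 1, the function $y-G(y)$ is strictly convex with minimum $0$ at $0$. By compactness, it is at least some $c_1>0$ on $\{|y|\ge\frac14\}$, uniformly in $t$. On $J$ we have $\psi(y)\ge y$. Therefore $\psi\ge G+c_1\mathbf 1_J$, and we take expectations.

For part 2, write $g=G(y)$, so that $\psi(y+w)\ge\psi(g+w)$. The difference $\psi(g+w)-g$ equals $\min\{w,1-g\}$ if $g\ge-1$, and $\max\{w,-1-g\}$ otherwise. In both cases it is at least $w(1-g)/3$. Taking expectations and using $\mathbb EG(Y)\ge t$ proves the claim.

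Part 3 follows from $\mathbb E|Z-t|^p\le2t$ and $k\le C$. ∎

**Lemma A.2.** *Put $c_0=(1-2\bar\eta)/8$. Let $N_m$ be a sum of $m$ i.i.d. Bernoulli$(a)$ variables, with $a\in[\eta,2\eta]$. Let $h\ge0$, $0<\zeta\le1$ and $0\le s\le c_0\zeta$. Define*

$$V_m=h+(a+s\eta)m-N_m,\qquad\sigma=\inf\{m:V_m<0\},\qquad M=\lceil1/(\zeta^2\eta)\rceil.$$

*Then*

$$\mathbb E(\sigma\wedge M)\le CM\zeta(h+1),\qquad \mathbb P(\sigma>M)\le C\zeta(h+1),\qquad \mathbb E[(V_M+1)\mathbf 1_{\sigma>M}]\le C(h+1).$$

*Proof.* Since $e^z\ge1+z+z^2/3$ for $|z|\le1$,

$$\varphi:=\mathbb Ee^{-\zeta(V_1-V_0)}\ge\exp\big(\zeta^2a(1-a)/4-\zeta s\eta\big)\ge e^{c_0\zeta^2\eta}\ge e^{c_0/M}.$$

Stop the martingale $e^{-\zeta V_m}\varphi^{-m}$ at $\sigma\wedge M$. As $V_{\sigma\wedge M}\ge-1$, we get $e^{-\zeta(h+1)}\le\mathbb E\varphi^{-(\sigma\wedge M)}$. Hence

$$\mathbb E\big[1-e^{-c_0(\sigma\wedge M)/M}\big]\le\zeta(h+1).$$

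The first bound follows because $1-e^{-z}\ge z/2$ on $[0,1]$. Markov's inequality gives the second. The third follows from Wald's identity,

$$\mathbb E[V_{\sigma\wedge M}+1]=h+1+s\eta\,\mathbb E(\sigma\wedge M),$$

together with $V_{\sigma\wedge M}+1\ge0$ and $\zeta^2\eta M\le2$. ∎

**Step 1: coordinates and a good event.** For the best arm and for each $i\ne*$, set

$$Y_{*,j}=\alpha(X_{*,j}-\mu_*+b),\qquad z_*=\alpha(\widehat\mu_*-\mu_*+b),$$

$$Y_{i,j}=\alpha(\mu_i+b-X_{i,j}),\qquad z_i=\alpha(\mu_i+b-\widehat\mu_i).$$

Define $\tilde Y$ in the same way from the observed rewards. We drop the arm and phase indices when they are clear. Lemma A.1 applies to every arm, after reflection if $i\ne*$, and $\sum_{j\le n}\psi(\tilde Y_j-z)=0$.

Call the audit that counts $\tilde Y_j-z<-\frac12$ the *inner* audit, and the other one the *outer* audit. The inner audit is the lower one for $*$ and the upper one for $i\ne*$.

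Take $A_2\ge4/c_1$. Let $\mathcal G$ be the event that the following hold for all arms and all phases.

- (G1) The averages of $\psi(Y_j)$, $\psi(Y_j+\rho\eta)$ and $\mathbf 1(Y_j>\frac14)$ over $j\le n$ are within $(1-t)\rho\eta/4$ of their expectations.
- (G2) If $\mathbb P(Y\in J)\le A_2\rho\eta$, then $\#\{j\le m:Y_j\le-\frac14\}\le B_r(m)$ for all $m$.

The variables in (G1) are bounded by 1. Their second moments are at most $C\eta$, by Lemma A.1(3) and $\psi(y)^2\le|y|^p$. For large $A_1$, Bernstein's inequality bounds each failure probability by $2e^{-\Lambda}$.

For (G2), let $N_m$ be the count and $\pi\le A_2\rho\eta$ its success probability. Then $\exp(\lambda N_m-e^\lambda\pi m)$ is a supermartingale. By Ville's inequality, each line in Eq. (4) is crossed with probability at most $e^{-\Lambda}$. Thus

$$\mathbb P(\mathcal G^c)\le8KRe^{-\Lambda}.\tag{6}$$

Steps 2–4 take place on $\mathcal G$.

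**Step 2: ties.** Each corruption changes a value of $\psi$ by at most 2. By Lemma A.1(2) and (G1), $\sum_{j\le n}\psi(\tilde Y_j+\rho\eta)>0$. Hence $z>-\rho\eta$ for every arm. Moreover,

$$\alpha(\widehat\mu_*-\widehat\mu_i)=z_*+z_i+4k\eta\gamma_i .$$

So (E1) never removes $*$. If $*$ does not remove $i$ through (E1), then the two arms are *tied*, meaning that $\alpha|\widehat\mu_*-\widehat\mu_i|\le2\rho\eta$. A tie implies

$$|z_*|,\ |z_i|\le3\rho\eta<\tfrac14,\qquad\gamma_i\le\rho.\tag{7}$$

**Step 3: an arm with $|z|\le3\rho\eta$ passes its inner audit.** Since $\psi$ is 1-Lipschitz, $\sum_{j\le n}\psi(\tilde Y_j)\le3\rho\eta n$. By Eq. (2) and (G1), $\mathbb E\psi(Y)\le t+4\rho\eta$. Lemma A.1(1) then gives

$$\mathbb P(Y\in J)\le A_2\rho\eta.\tag{8}$$

An index counted by the inner audit is either corrupted or has $Y_j\le-\frac14$. The prefix condition in Eq. (5) therefore follows from Eq. (2) and (G2).

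Next, Lemma A.1(1) and (G1) give

$$\sum_{j\le n}\big(\psi(Y_j)-\psi(\tilde Y_j)\big)\ge(2-4\rho)\eta n.$$

Call $j$ a *flip* if $Y_j>\frac34$ and $\tilde Y_j<-\frac34$, and let $F$ be the number of flips up to $n$. Every other corrupted index contributes at most $\frac74$ to this sum. Hence $2F+\frac74(\eta n-F)\ge(2-4\rho)\eta n$, that is,

$$F\ge(1-16\rho)\eta n.\tag{9}$$

The inner audit counts every flip, so it is passed. Together with Eq. (7), this shows that (E2) never removes $*$.

**Step 4: consequences of passing the outer audit.** Suppose an arm with $|z|\le3\rho\eta$ also passes its outer audit. That audit counts at least $(1-16\rho)\eta n$ indices. All of them have $\tilde Y_j>\frac14$, so none is a flip. By Eq. (9), at most $16\rho\eta n$ of them are corrupted. Adding the flips gives

$$\#\{j\le n:Y_j>\tfrac14\}\ge(2-48\rho)\eta n.$$

Put $A_3=49+A_2$. By (G1) and Eq. (8),

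$$\mathbb P(Y>\tfrac34)\ge t-A_3\rho\eta.\tag{10}$$

The outer audit also counts every uncorrupted index with $Y_j>\frac34$. Therefore

$$\#\{j\le m:Y_j>\tfrac34\}\le tm+B_r(m)\quad\text{for all }m\le n_r.\tag{11}$$

Let $\mathcal H_{i,r}$ be the event in Eq. (11) for arm $i$ if its law satisfies Eq. (10), and the empty event otherwise. This event depends only on the clean rewards of arm $i$.

We have shown that, on $\mathcal G$, a suboptimal arm $i$ survives phase $r$ only if $\gamma_i\le\rho_r$ and the independent events $\mathcal H_{i,r}$ and $\mathcal H_{*,r}$ both occur.

**Step 5: probability of survival.** We claim that for every arm,

$$\mathbb P(\mathcal H_{i,r})\le C\rho_r\Lambda/\lambda_r\qquad\text{whenever }\rho_r\Lambda\le1,\tag{12}$$

with $C$ independent of $A_0$.

Since $\Lambda\ge A_0$, taking $A_0$ large ensures $a:=t-A_3\rho\eta\ge\eta$. By thinning, we may assume that the count in Eq. (11) has success probability exactly $a$.

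Put $A_4=A_3+3A_2$, and note that $e^{\lambda_r}\rho=e/\Lambda$. By Eq. (11), two walks $V^{(1)},V^{(2)}$ of the form in Lemma A.2 stay nonnegative up to time $n_r$. They are driven by the same count and have parameters

$$(h_1,s_1)=(\Lambda/\lambda_r,\ A_4/\Lambda),\qquad(h_2,s_2)=(\Lambda,\ A_4\rho).$$

Take $\zeta_\ell=s_\ell/c_0$, which is at most 1 for large $A_0$, and let $M_\ell$ be the corresponding horizons. Then $M_1+M_2\le4/(\rho^2\eta)\le n_r$. Since $s_2\le s_1$, we also have $V^{(2)}_{M_1}\le\Lambda+V^{(1)}_{M_1}$.

Apply Lemma A.2 to the second walk restarted at time $M_1$, and then to the first walk:

$$\mathbb P(\mathcal H_{i,r})\le C\zeta_2\,\mathbb E\big[(\Lambda+V^{(1)}_{M_1}+1)\mathbf 1_{\sigma_1>M_1}\big]\le C\zeta_2(\Lambda\zeta_1+1)(h_1+1).$$

Now $\Lambda\zeta_1\le C$ and $\zeta_2\le C\rho$. Also $h_1\ge1$, because $\lambda_r\le1+R\le\Lambda$. This proves Eq. (12).

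**Step 6: correctness and cost.** On $\mathcal G$, an error requires a suboptimal arm to survive phase $R$. For large $A_0$ we have $\rho_R\Lambda\le1$. By Eqs. (6) and (12), the error probability is at most

$$8KRe^{-\Lambda}+CK\Lambda^22^{-\Lambda/2}.$$

Since $K/\delta=e^{\Lambda/A_0}$ and $\Lambda\ge A_0$, this is at most $\delta$ for large $A_0$.

The event $\mathcal G^c$ contributes at most $Kn_R\,\mathbb P(\mathcal G^c)\le CK^2\Lambda^22^{\Lambda/2}e^{-\Lambda}/\eta\le C/\eta$ to $\mathbb E\tau$. The expected number of pulls of $i\ne*$ on $\mathcal G$ is at most

$$n_3+\sum_{r<R:\ \rho_r\ge\gamma_i}n_{r+1}\,\mathbb P(\mathcal H_{i,r})\,\mathbb P(\mathcal H_{*,r}).$$

For phases with $\rho_r>1/\Lambda$, bound the probabilities by 1. Together with $n_3$, they give a geometric sum of at most $C\eta^{-1}\Lambda\min\{1+\gamma_i^{-2},\Lambda^2\}$.

The remaining phases appear only if $\gamma_i\le1/\Lambda$. Along them, $\lambda_r\geq1$ increases by $\log2$ per phase. By Eq. (12), they contribute at most

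$$C\eta^{-1}\Lambda^3\sum_{r:\ \rho_r\Lambda\le1}\lambda_r^{-2}\le C\eta^{-1}\Lambda^3.$$

Finally, the best arm is pulled no more often than the most pulled suboptimal arm. Summing over the arms completes the proof. ∎

### A.2. Proof of Theorem 4.1

We first construct admissible perturbations of the extremal law.

**Lemma A.3.** *There are constants $A$ and $\bar\kappa$ with the following property. Let $\kappa,w\ge0$ satisfy $\kappa+w\le\bar\kappa$. Put $\nu=b(1+\kappa)$ and $a'=t(1+A(\kappa+w))$, and let $0\le x\le\nu/t$. Consider the law with mass $a'$ at $x'=(\nu+wtx)/a'$, mass $wt$ at $-x$, and the rest at $0$. It has mean $\nu$, $p$-th central moment at most 1, and mass at least $(1-t)/2$ at $0$.*

*Proof.* Take $A=32/(\varepsilon(1-2\bar\eta)^2)$ and $y=A(\kappa+w)$. Choose $\bar\kappa$ so that $y+w\le(1-2\bar\eta)/2$. The claims about the mean and the mass at $0$ are then immediate.

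The central moment divided by $\nu^p$ is at most

$$a'^{\,1-p}(1+w-a')^p+wt(2/t)^p+1-t.$$

Use $(1+y)^{1-p}\le1-\varepsilon y/4$ and $(1-t+w)^p\le(1-t)^p+4w$. The last display is then at most

$$t^{1-p}\big[(1-\varepsilon y/4)(1-t)^p+8w\big]+1-t\le b^{-p}-8\kappa t^{1-p}.$$

Since $b^{-p}\le2t^{1-p}$, this is at most $b^{-p}(1-2\kappa)\le\nu^{-p}$. ∎

**Two instances.** Let $\kappa\ge\gamma$ be positive and below a small constant $\kappa_0$. Put

$$\nu=b(1+\kappa),\qquad a=t(1+A\kappa),\qquad x=\nu/a,\qquad w=(A+10)\kappa,$$

and take $a',x'$ from Lemma A.3. We list laws on $\{-x',0,x\}$ by their three masses, in that order. Define

$$P=(0,\ 1-a,\ a),\qquad P'=(a',\ 1-a'-wt,\ wt).$$

By Lemma A.3, both have $p$-th central moment at most 1. For $P$ use the lemma with $w=0$, and for $P'$ reflect its law. Their means are $\nu$ and $-\nu$.

Arm 1 has law $P$ in instance I and law $P'$ in instance II. In both instances, arm 2 is an independent mirror image of arm 1, including its adversary. Any further arms are constant at $-\nu$. Both instances lie in $\mathcal I(\gamma)$, with best arms 1 and 2 respectively.

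**Two adversaries.** Put $j_0=1/(\kappa^2\eta)$ and

$$u_j=\min\big\{1,\ 10\kappa\max\{1,(j_0/j)^{2/3}\}\big\},\qquad f_j=\eta(1-u_j).$$

On pull $j$ of arm 1, adversary I attempts to change a reward $x$ to $-x'$ with probability $f_j/a$. Adversary II attempts to change a reward $-x'$ to $x$ with probability $1/2$. Each carries out an attempt only if Eq. (2) permits it. Neither uses future rewards.

We also use an auxiliary experiment III. There, adversary II acts on independent clean rewards of arm 1 with laws

$$Q_j=(2f_j,\ 1-a,\ a-2f_j),$$

and arm 2 is again a mirror image. If all attempts were carried out, experiments I and III would both produce independent observations with laws $(f_j,\,1-a,\,a-f_j)$. In both, the attempts are independent Bernoulli$(f_j)$ variables.

**The budget is rarely binding.** The Hájek–Rényi inequality (Hájek and Rényi, 1955) states that, for independent centered $\xi_j$ and positive nondecreasing $d_j$,

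$$\mathbb P\Big(\exists m:\ \sum_{j\le m}\xi_j>d_m\Big)\le\sum_j\frac{\operatorname{Var}\xi_j}{d_j^2}.$$

Apply it to the centered attempt indicators, with $d_m=\eta\sum_{j\le m}u_j\ge\eta mu_m$. Indices with $u_j=1$ have zero variance. So the probability that the attempts on a given arm ever exceed the budget is at most

$$\frac{j_0}{100}\int_0^\infty\min\{s^{-2},\ s^{-2/3}j_0^{-4/3}\}\,ds=0.04.$$

There are two arms and two experiments. The observations in I and III are therefore within $0.16$ in total variation.

**Relative entropy.** Write $\mathrm{KL}(Q_j\|P')$ as a sum over the three atoms of $q\log(q/q')-q+q'$. Each term is at most $(q-q')^2/q'$. Since $u_j\ge10\kappa$, the atoms $-x'$ and $0$ contribute at most $C\eta u_j^2$. Furthermore,

$$\sum_{j\le n}\eta u_j^2\le\sum_{j<j_0}\eta u_j+100\eta\kappa^2n\le\frac{30}{\kappa}+100\eta\kappa^2n.$$

At the atom $x$, we have $Q_j(x)=t(A\kappa+u_j)$. This equals $wt$ for $j\ge j_0$, and lies between $wt$ and $wt(j_0/j)^{2/3}$ for $j<j_0$. The total contribution of this atom is at most

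$$wt\int_0^{j_0}(j_0/s)^{2/3}\,\tfrac23\log(j_0/s)\,ds=6wtj_0\le C/\kappa.$$

Hence, for a constant $C_*$, the relative entropy from III to II of the first $n$ clean rewards of all arms is at most

$$C_*\big(1/\kappa+\eta\kappa^2n\big).\tag{13}$$

**Conclusion.** We may assume $\mathbb E_{\rm I}\tau<\infty$ and $\delta\le0.1$. Let $n=\lceil10\,\mathbb E_{\rm I}\tau\rceil$, and let $E$ be the event that the algorithm returns arm 1 within $n$ pulls. Correctness and Markov's inequality give $\mathbb P_{\rm I}(E)\ge0.8$, and so $\mathbb P_{\rm III}(E)\ge0.6$. Correctness also gives $\mathbb P_{\rm II}(E)\le\delta$.

Experiments II and III apply the same randomized map to the first $n$ clean rewards of each arm. By data processing, the quantity in Eq. (13) is at least $0.6L-\log2$, which is at least $L/2$ for small $\delta$.

Choose $\kappa=\max\{\gamma,4C_*/L\}$. This is below $\kappa_0$ when $\gamma_0$ and $\delta_0$ are small. Then $n\ge L/(4C_*\eta\kappa^2)\ge2$, and $\mathbb E_{\rm I}\tau\ge n/20$ gives the result. ∎

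### A.3. Proof of Proposition 4.3

**Common construction for (a) and (b).** Let $a=t(1-y)$ with $0\le y\le1/2$. Give arm 1 mass $a$ at $x>0$ and the rest at $0$, with $x$ chosen so that the $p$-th central moment is 1. Its mean is given by Eq. (3) with $a$ in place of $t$, so it is at least $b(1-Cy)$. Let arm 2 have the reflected law, and let any further arms be constant at the mean of arm 2. We compare this instance with the one in which arms 1 and 2 are swapped.

In both instances, the adversary rewrites the nonzero rewards of each of the two arms as $x,-x,x,\dots$ for as long as its budget allows. If $N_m$ counts the nonzero rewards of an arm, this takes at most $\lceil N_m/2\rceil$ changes among the first $m$. For $n\le\infty$, let

$$\pi_n=\mathbb P\big(\lceil N_m/2\rceil\le\eta m\text{ for all }m\le n\big).$$

Couple the two instances so that their zeros are in the same positions. With probability at least $\pi_n^2$, the first $n$ observations of every arm agree. Hence $2\delta\ge\pi_n^2$ for any correct algorithm that uses at most $n$ pulls.

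The first $\lceil1/\eta\rceil$ rewards of an arm all vanish with probability at least $c$. Let $N'_m$ count the nonzero rewards among the next $m$. Then

$$\pi_n\ge c\,\mathbb P(N'_m\le1+tm\text{ for all }m\le n).\tag{14}$$

**(a)** Take $y=c\gamma$, so that both instances lie in $\mathcal I(-\gamma)$. Doob's inequality for the backward martingale $N'_m/m$ gives $\mathbb P(\sup_mN'_m/m>t)\le a/t=1-y$. By Eq. (14), $\pi_\infty\ge c\gamma$, and so $\delta\ge c\gamma^2$.

**(b)** Take $y=0$ and $n'=\max\{n,\lceil1/\eta\rceil\}$. Apply Lemma A.2 to $V_m=1+tm-N'_m$, with $s=0$ and $\zeta=(\eta n')^{-1/2}$. Optional stopping gives

$$\mathbb E[V_{n'}\mathbf 1_{\sigma>n'}]\ge1,\qquad \mathbb EV_{\sigma\wedge n'}^2\le1+t\,\mathbb E(\sigma\wedge n')\le C\sqrt{\eta n'}.$$

By the Cauchy–Schwarz inequality, $\mathbb P(\sigma>n')\ge c/\sqrt{\eta n'}$. Eq. (14) then yields $n'\ge c/(\eta\delta)$. For small $\delta$ this forces $n'=n$.

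**(c)** Use the two-point law of Lemma A.3 with $w=0$ and $\kappa=\gamma$, whose nonzero atom has mass $a=t(1+A\gamma)$. Give arms 1 and 2 this law and its reflection, and keep any further arms constant at $-b(1+\gamma)$. Change the sign of each nonzero reward of arms 1 and 2 with probability $\eta/a$.

The two observed laws have relative entropy

$$(a-2\eta)\log\frac{a-\eta}{\eta}\le4A^2\gamma^2\eta$$

in either direction. For $\gamma=0$ they coincide, so swapping the arms cannot be detected. For $\gamma>0$, the chain rule and data processing (Kaufmann et al., 2016, Lemma 1), applied to the swapped instance, give

$$4A^2\gamma^2\eta\,\mathbb E\tau\ge(1-2\delta)\log\frac{1-\delta}{\delta}.$$

The right side is at least $L/2$ for small $\delta$. ∎
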